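# On the Size of Formulations Attaining the Dantzig-Wolfe Bound in Integrated Lot Sizing and Maintenance Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single-machine lot sizing and maintenance problem of Dansou, Gruson, Lamothe and Legavre, capacity is a nonincreasing function of the time since the last maintenance. Their extended maintenance formulation attains the Dantzig-Wolfe bound with about $T^2$ inequalities for $T$ periods. We study how far this number can be reduced by maintenance formulations that may depend on the degradation function, but not on demands or costs. We construct a degradation function, with exponentially many digits, for which $T^2/4-O(T)$ inequalities are necessary. Their formulation is therefore optimal in the worst case, up to a constant factor. In contrast, $T^{1+o(1)}\log(2C)$ inequalities suffice for every degradation function with integer values at most $C$, whatever its shape. Finally, every strictly decreasing function requires $\Omega(T\log T)$ inequalities. This order is attained by exponential degradation, and by linear degradation that stays nonnegative over the horizon.

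**Keywords:** lot sizing, preventive maintenance, Dantzig-Wolfe decomposition, extended formulations, nonnegative rank

## 1. Introduction

When a machine loses capacity between maintenance operations, production and maintenance should be planned together. Dansou et al. [5] model this capacitated lot sizing and maintenance planning problem (CLSPM) with variables that record, in each period, the date of the last maintenance. These variables can express any degradation function. The theoretical result of [5] is that the resulting linear relaxation is as strong as the Dantzig-Wolfe (DW) reformulation over all maintenance plans.

No valid description of the maintenance decisions alone can give a better bound. What can still be improved is the size of the description, which is quadratic in the number $T$ of periods. We ask how small it can be if it must give the DW bound for all demands and costs.

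We make three contributions. First, we exhibit a degradation function for which quadratic size is necessary. Second, we show that an integer-valued example of this kind must contain numbers with $T^{1-o(1)}$ bits, because every function with $b$-bit values has a formulation of size $T^{1+o(1)}b$. No convexity or regularity is assumed. Third, we prove an $\Omega(T\log T)$ bound for all strictly decreasing functions, and match it for exponential and untruncated linear degradation. The results are asymptotic, and we claim no computational gain on short horizons.

Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the lower bounds and Section 5 the smaller formulations. Section 6 concludes. The proofs are in the appendices.

## 2. Literature review

We first discuss formulations for lot sizing with maintenance, and then the techniques on which our proofs build.

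### 2.1. Maintenance and lot sizing

Aghezzaf et al. [2] integrate preventive maintenance into production planning. Shamsaei and Van Vyve [11] replace the enumeration of maintenance schedules by strong mixed-integer programs, which are the starting point of Dansou et al. [5]. Absi et al. [1] study the computational complexity of related problems.

For linear and exponential degradation, inequalities (4) below are rescaled, time-reversed versions of the Wagner-Whitin inequalities of Pochet and Wolsey [10]. This correspondence does not extend to general degradation functions. We know of no published subquadratic formulation for general functions, and of no published superlinear lower bound.

### 2.2. Size of extended formulations

Yannakakis [15] relates the size of formulations to nonnegative rank. Fiorini et al. [6] study the rectangle covering bound, which we use for Proposition 3. Fiorini et al. [7] show with polygons that size can depend on numerical data. Shitov [13] derives lower bounds from the orders of magnitude of slacks, which is the principle behind Proposition 2.

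Shitov [12] and Kwan et al. [9] let well-separated parts of a slack matrix share factors, and absorb the errors in the large slacks between these parts. Both of our upper bounds use this idea. The new step in Proposition 4 is to apply it recursively although the parts carry different data. Our penalties for disagreeing data are in the spirit of Hrubeš [8]. We also use the standard inner-product test for equality, and a reduction of inequalities to equalities of leading digits, as in Vassilevska Williams and Williams [14]. The repeated folding in Proposition 5 is analogous to that of Ben-Tal and Nemirovski [3].

Table 1 summarizes the bounds.

*Table 1: Number of inequalities needed to attain the DW bound*

| Reference | Degradation function | Lower bound | Upper bound |
|---|---|---|---|
| Dansou et al. [5] | Exponential, linear, Dirac | – | $O(T^2)$ |
| This study | Worst case | $T^2/4-O(T)$ | $T^2/2+O(T)$ |
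| This study | Any, with integer drops at most $\Delta$ | – | $T^{1+o(1)}\log(2\Delta)$ |
| This study | Any strictly decreasing | $\Omega(T\log T)$ | – |
| This study | Exponential, untruncated linear | $\Omega(T\log T)$ | $O(T\log T)$ |

## 3. The integrated lot sizing and maintenance problem

Throughout, $T\ge2$, $\log$ has base 2, and $x^+=\max\{x,0\}$. For a statement $P$, $[P]$ is 1 if $P$ holds and 0 otherwise.

### 3.1. Problem description

A *degradation function* is a sequence $C_{\max}=g(0)\ge g(1)\ge\dots\ge g(T-1)\ge0$. Its *drops* are $\delta_j=g(j-1)-g(j)$. Exponential degradation is $g(a)=C_{\max}\alpha^a$, linear degradation is $g(a)=C_{\max}(1-\beta a)$, and Dirac degradation has a single nonzero drop.

A *maintenance plan* is a vector $m\in\{0,1\}^T$ with $m_1=1$, as in Appendix A of [5]. Its capacity in period $t$ is $c_t=g(t-k)$, where $k\le t$ is the last period with $m_k=1$. Degradation occurs whether or not the machine produces.

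### 3.2. Mathematical formulation

With the notation of [5], the relaxed lot sizing part is

$$\min\ \sum_{i,\,k\le t}\Big(\sum_{j=k}^{t-1}hc_{ij}\Big)x_{ikt}+\sum_{i,t}sc_{it}y_{it}+\sum_t mc_t\,m_t \tag{1}$$

$$\sum_{k\le t}x_{ikt}=d_{it},\qquad 0\le x_{ikt}\le d_{it}y_{ik},\qquad \sum_{i,\,k\ge t}x_{itk}\le c_t,\qquad 0\le y_{it}\le1. \tag{2}$$

Written for a general $g$, the extended maintenance formulation adds $m_1=1$ and

$$m_t=z_{tt},\qquad c_t=\sum_{k\le t}g(t-k)z_{kt},\qquad 0\le z_{kt}\le z_{kk},\qquad\sum_{k\le t}z_{kt}\le1. \tag{3}$$

### 3.3. Formulations attaining the Dantzig-Wolfe bound

The *DW bound* is the value of (1)–(2) when $(m,c)$ ranges over the convex hull of the plans with their capacities. A *tight formulation* for $g$ is a system of linear equations and inequalities in $m$, $c$ and auxiliary variables such that:

1. every plan, with its capacities, extends to a solution;
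2. for all nonnegative demands and costs, (1)–(2) together with this system has the DW bound as its value.

Let $\operatorname{size}(g)$ be the least number of inequalities, including variable bounds, in a tight formulation. As usual, equations are not counted.

Put $N_{tj}=m_{t-j+1}+\dots+m_t$. Every plan has $c_t=g(0)-\sum_{j<t}\delta_j[N_{tj}=0]$, and therefore satisfies

$$c_t\le g(0)-\sum_{j=1}^{\theta}\delta_j(1-N_{tj})\qquad(0\le\theta<t\le T). \tag{4}$$

The slack of plan $m$ in inequality $(t,\theta)$ is

$$S_g\big((t,\theta),m\big)=\sum_{j\le\theta}\delta_j(N_{tj}-1)^++\sum_{\theta<j<t}\delta_j[N_{tj}=0]. \tag{5}$$

The nonnegative rank $\operatorname{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. The next statement adapts the theorem of Yannakakis [15] to formulations that only have to reproduce optimal values.

**Proposition 1.** *For every degradation function, $|\operatorname{size}(g)-\operatorname{rk}_+S_g|\le2T$.*

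*Proof.* See Appendix A. □

Counting the rows of $S_g$ gives $\operatorname{size}(g)\le T^2/2+O(T)$.

## 4. Lower bounds

Our first bound shows that, in the worst case, the size of (3) can be improved only by a constant factor.

**Proposition 2.** *For every integer $1\le\lambda\le T/2$ there is an integer-valued degradation function with $C_{\max}\le2T^{4^\lambda}$ and*

$$\operatorname{size}(g)\ge\lambda^2\left\lfloor\frac{T}{2\lambda}\right\rfloor-2T.$$

*For even $T$ and $\lambda=T/2$, this function is strictly decreasing and concave, and $\operatorname{size}(g)\ge T^2/4-2T$.*

*Proof.* See Appendix B. □

The second bound needs no large numbers.

**Proposition 3.** *Every strictly decreasing degradation function satisfies $\operatorname{size}(g)\ge\frac12T\ln T-O(T)$, with an absolute implied constant.*

*Proof.* See Appendix B. □

## 5. Smaller formulations

### 5.1. Integer degradation functions

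**Proposition 4.** *If all drops of $g$ are integers at most $\Delta$, where $\Delta\ge1$, then*

$$\operatorname{size}(g)\le T\cdot2^{O((\log T)^{2/3})}\cdot\log(2\Delta),$$

*with an absolute implied constant.*

*Proof.* See Appendix C. □

Thus every integer capacity curve with polynomially bounded values has a tight formulation of almost linear size. The same bound holds for the numbers of variables and equations, but the equations may be dense.

### 5.2. Exponential and linear degradation

Proposition 4 gives no gain for unrounded exponential degradation. Its translation invariance, however, leads to the exact order.

**Proposition 5.** *Let $C_{\max}>0$. For exponential degradation with $0<\alpha<1$, and for linear degradation with $0<\beta\le1/(T-1)$, we have $\operatorname{size}(g)=\Theta(T\log T)$.*

*Proof.* See Appendix D. □

The zero pattern of $S_g$ is the same for all strictly decreasing $g$. Hence no argument based only on that pattern, such as a fooling set or a rectangle covering, can prove the quadratic bound of Proposition 2.

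## 6. Conclusion

Among strictly decreasing degradation functions, the smallest tight formulation has size between order $T\log T$ and order $T^2$, and both extremes occur. The formulation of Dansou et al. [5] has optimal order in the worst case. For polynomially bounded integer capacities, it has more inequalities than necessary by a factor $T^{1-o(1)}$.

The exact dependence on precision remains open: our lower bound grows with $\log\log C_{\max}$ and our upper bound with $\log C_{\max}$. It would also be useful to have a version of Proposition 4 with few nonzero coefficients.

## Appendix A. Proof of Proposition 1

*Upper bound.* Let $S_g=UV$ be a nonnegative factorization of inner dimension $r$. Impose $m_1=1$ and $0\le m\le1$, and require the slack vector of (4) to equal $Uw$ for some $w\in\mathbb R^r_+$. This system has at most $r+2T$ inequalities, contains every plan, and implies (4).

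Take a solution $(m,c)$. We round it in the standard way (see [4]). Place consecutive half-open intervals of lengths $m_1,\dots,m_T$ on the line. Perform maintenance in the periods whose interval meets a uniformly random translate of $\mathbb Z$. The resulting plan has mean $m$, and its expected capacity in period $t$ is

$$g(0)-\sum_{j<t}\delta_j(1-N_{tj})^+.$$

Since $N_{tj}$ is nondecreasing in $j$, this is the right-hand side of (4) for some $\theta$, so it is at least $c_t$. Increasing $c$ preserves (2). The system is therefore tight.

*Lower bound.* Take a tight formulation with $r$ inequalities. Add $c_1=g(0)$ and $0\le c_k\le g(0)$ for $k\ge2$. We claim that the enlarged system implies (4). This is clear for $t=1$.

For $t\ge2$, consider one item with zero setup costs and a single demand $g(0)$, in period $t$. The holding cost is 1 at the end of period $t-1$ and 0 otherwise. Choose the nonnegative maintenance costs for which $\sum_k mc_km_k=\sum_{j\le\theta}\delta_jN_{tj}$. Given $(m,c)$, every solution of (2) costs at least

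$$\sum_{j\le\theta}\delta_jN_{tj}+g(0)-c_t. \tag{A.1}$$

By (4), the DW bound is at least $\sum_{j\le\theta}\delta_j$. Any solution of the enlarged system attains the cost (A.1), by producing $c_t$ in period $t$ and the rest in period 1. Tightness then gives (4).

By Farkas' lemma, on the enlarged system each slack of (4) is a nonnegative combination of the constant 1 and the $r+2T-2$ slacks of that system. Evaluating at one fixed extension of each plan gives $\operatorname{rk}_+S_g\le r+2T-1$. □

## Appendix B. Proofs of Propositions 2 and 3

Starting from period 1, form $\lfloor T/(2\lambda)\rfloor$ consecutive blocks of $2\lambda$ periods. A *pair* $(k,t)$ consists of a period $k$ in the first half of a block and a period $t$ in its second half. To each pair we associate:

- the row $(t,\theta)$ with $\theta=t-k-1$;
- the plan with maintenance in periods $1$, $k$ and $t+1$ (if $t<T$), and in the first period of the second half of each of the other blocks.

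By (5), row $(k,t)$ vanishes on every plan with exactly one maintenance in $\{k+1,\dots,t\}$. In particular, it vanishes on the plans of the other blocks. Within one block, its entry at plan $(k',t')$ is

$$\begin{cases}\sum_{j=t-k}^{t-k'}\delta_j&\text{if }k'\le k\text{ and }t'\ge t,\\[2pt] \sum_{j=t-k'+1}^{t-k-1}\delta_j&\text{if }k'>k\text{ and }t'<t,\\[2pt] 0&\text{otherwise.}\end{cases} \tag{B.1}$$

Let $M$ be this square submatrix of $S_g$. Its order is $n=\lambda^2\lfloor T/(2\lambda)\rfloor\le T^2/4$, and its diagonal entry at $(k,t)$ is $\delta_{t-k}$.

*Proof of Proposition 2.* Set $\delta_j=T^{2^{j+1}}$ for $1\le j<2\lambda$, set the other drops to zero, and let $g(a)=\sum_{j>a}\delta_j$. Then $g(0)\le2T^{4^\lambda}$. For $2\lambda=T$, all drops are positive and increasing.

Let $p\ne q$ be pairs. By (B.1), $M_{pq}M_{qp}=0$ unless the two pairs lie in one block and are strictly nested at both ends. In that case let $a$ be the value of $t-k$ for the outer pair. Both entries are at most $\sum_{j<a}\delta_j\le2\delta_{a-1}$, so their product is at most $4\delta_{a-1}^2=4\delta_a$. Also $M_{pp}M_{qq}\ge\delta_a\delta_1=\delta_aT^4$. In all cases,

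$$M_{pq}M_{qp}\le4T^{-4}M_{pp}M_{qq}. \tag{B.2}$$

Suppose that $M$ is a sum of $r<n$ nonnegative rank-one matrices. Assign to each $p$ a term that contributes at least $M_{pp}/r$ to $M_{pp}$. Two pairs $p\ne q$ receive the same term $R$. Hence

$$M_{pq}M_{qp}\ge R_{pq}R_{qp}=R_{pp}R_{qq}\ge r^{-2}M_{pp}M_{qq}>16T^{-4}M_{pp}M_{qq},$$

which contradicts (B.2). Thus $\operatorname{rk}_+S_g\ge n$, and Proposition 1 applies. □

*Proof of Proposition 3.* Take $\lambda=\lfloor T/2\rfloor$, so that there is one block. For $t\le t'$, give weight $1/(t'-t+1)$ to the entry in row $(k,t)$ and column $(k,t')$. These entries are positive. Give all other entries weight zero. The total weight is

$$\lambda\sum_{e=0}^{\lambda-1}\frac{\lambda-e}{e+1}\ge\lambda^2(\ln\lambda-1).$$

The support of one term in a nonnegative factorization is a rectangle on which $M$ is positive. Let $A_k$ and $B_k$ be the sets of second indices of its rows and of its columns with first index $k$. Consider only those $k$ for which both are nonempty.

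By (B.1), $\max A_k\le\min B_k$, and $\max B_{k'}<\min A_k$ whenever $k<k'$. The integer intervals $I_k=\{\min A_k,\dots,\max B_k\}$ are therefore disjoint. For each $0\le e<|I_k|$, at most $e+1$ elements $(t,t')$ of $A_k\times B_k$ have $t'-t=e$. So the rectangle has weight at most $\sum_k|I_k|\le\lambda$.

At least $\lambda(\ln\lambda-1)$ terms are needed, and Proposition 1 applies. □

## Appendix C. Proof of Proposition 4

### C.1. Reduction to maintenance cycles

A *cycle* of a plan is a pair $(u,v)$ of consecutive maintenance periods, with $v=T+1$ for the last cycle. Summing over the cycles,

$$[N_{tj}=0]=\sum[u\le t-j,\ t<v],\qquad (N_{tj}-1)^+=\sum[u>t-j,\ t\ge v].$$

Let $F(x)=\sum_{1\le j\le x}\delta_j$. By (5), each column of $S_g$ is a sum of columns of the nonnegative matrix

$$K_g\big((t,\theta),(u,v)\big)=\big(F(t-u)-F(\theta)\big)[t<v]+\big(F(\theta)-F(t-u)\big)^+. \tag{C.1}$$

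Thus $\operatorname{rk}_+S_g\le\operatorname{rk}_+K_g$ for every $g$.

The matrix $S_g$ is linear in the drops. After writing them in binary, it suffices to prove $\operatorname{rk}_+K_g\le T\,2^{O((\log T)^{2/3})}$ when all drops are 0 or 1.

### C.2. A matrix containing all functions with drops 0 or 1

Set $L=\lceil(\log(T+1))^{1/3}\rceil$ and $B=2^{L^2}$, so that $T<B^L\le(T+1)B^3$. All implied constants below are absolute. Write $\langle s\rangle=\{0,\dots,s-1\}$ and $F_D(x)=|\{j\in D:j\le x\}|$.

Let $0\le\ell\le L$ and $s=B^\ell$, and let $N\le B^L$ be a power of two. We define a matrix $A_{\ell,N}$ in which rows and columns carry their own sets of drops $D,E\subseteq\langle s\rangle$, each of cardinality at most $N$. The rows are $\rho=(D,t,\theta)$ with $t,\theta\in\langle s\rangle$. The columns are $\gamma=(E,u,v)$ with $u,v\in\mathbb Z$. With $x=t-u$ and $Y=[t<v]$, put

$$A_{\ell,N}(\rho,\gamma)=\big(F_E(x)-F_D(\theta)\big)Y+\big(F_D(\theta)-F_D(x)\big)^+. \tag{C.2}$$

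For $D=E$ this is (C.1). For $D\ne E$ it may be negative, and we correct it with a penalty. A *penalty* is a matrix

$$\Pi(\rho,\gamma)=\sum_{e=1}^p\lambda_e(\rho)\,\pi_e(E),\qquad\lambda_e\ge0,\quad\pi_e\in\{0,1\},$$

that vanishes whenever $D=E$. Its *length* is $p$ and its *weight* is $\max_\rho\sum_e\lambda_e(\rho)$.

**Lemma 1.** *There are integers $w_\ell\le2^{O(L)}$ and $p_\ell,r_\ell\le B^{\ell+O(1)}$ such that, for each $N$, some penalty $\Pi$ of length at most $p_\ell$ and weight at most $w_\ell N$ satisfies $\operatorname{rk}_+(A_{\ell,N}+\Pi)\le r_\ell$.*

Lemma 1 implies Proposition 4. Take $\ell=L$, $N=B^L$ and $D=E=\{j:\delta_j=1\}$. Then $K_g$ is a submatrix of $A_{L,N}+\Pi$, so $\operatorname{rk}_+K_g\le TB^{O(1)}$.

### C.3. Two auxiliary lemmas

Fix $\ell\ge1$ and $N$. A matrix $M$, defined on some of the rows, is *$(r,w)$-repairable* if $\operatorname{rk}_+(M+\Pi)\le r$ for a penalty $\Pi$ of length at most $r$ and weight at most $w$. Three rules follow from the definition:

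- when matrices are added, both parameters add;
- multiplication by a positive scalar scales only $w$;
- when matrices on disjoint row sets are stacked, the values of $r$ add and the largest $w$ is kept.

We call $M$ *cheap* if it is $(sB^{O(1)},2^{O(L)}N)$-repairable.

**Lemma 2.** *Let $J\subseteq\langle s\rangle$. For arbitrary functions $y(t,\gamma)$ and $y(\gamma)$ with values in $[-1,1]$, the following matrices are cheap:*

$$y(t,\gamma)\big(|E\cap J|-|D\cap J|\big),\qquad y(\gamma)\big(F_{E\cap J}(t-u)-F_{D\cap J}(t-u)\big).$$

*Proof.* First take a partition $J_1,\dots,J_P$ of $\langle s\rangle$. Put $n_i(D)=|D\cap J_i|$ and consider

$$M=\sum_{i=1}^P\varepsilon_i(\gamma)\big(n_i(E)-n_i(D)\big),\qquad|\varepsilon_i|\le1. \tag{C.3}$$

Set $n_0(D)=N-|D|$ and $\varepsilon_0=0$. Since $\sum_{i\ge0}n_i=N$, we have $M=\sum_{i\ge0}(1+\varepsilon_i)(n_i(E)-n_i(D))$. Let $b$ and $b'$ be the bits of value $2^k$ in $n_i(D)$ and $n_i(E)$. Then

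$$(1+\varepsilon_i)(b'-b)+2b(1-b')=(1-b)\cdot(1+\varepsilon_i)b'+b\cdot(1-\varepsilon_i)(1-b').$$

The right-hand side is a sum of two nonnegative rank-one matrices. Multiply by $2^k$ and sum over $i$ and $k$. The added terms $2^{k+1}b(1-b')$ form a penalty of weight $2N$. Hence (C.3) is $(2(P+1)(L^3+1),\,2N)$-repairable. Splitting the rows according to $t$ proves the first claim.

For the second claim, note that $j\le t-u$ if and only if $t+\bar j\ge\tau$, where $\bar j=s-1-j$ and $\tau=u+s-1$. For $0\le a<\ell$, let $\sigma_a=t_a+\bar j_a\in\langle2B-1\rangle$ be the sum of the base-$B$ digits in position $a$. For $z=(z_{a+1},\dots,z_{\ell-1})$ with entries in $\langle 2B-1\rangle$, put $\operatorname{val}(z)=\sum_{i>a}z_iB^i$. Let $V_{\ell-1}$ consist of the empty vector, and for $a<\ell-1$ let

$$V_a=\{z:\ \tau-2B^{a+1}<\operatorname{val}(z)<\tau\}.$$

Here $\operatorname{val}(z)$ has at most two possible values. Given that value, each successive digit has at most two choices. So $|V_a|\le2^L$.

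Add the terms $\sigma_aB^a$ from the most significant one, and record where the sum first reaches $\tau$. This gives

$$[j\le t-u]=\sum_{a<\ell}\ \sum_{z\in V_a}[\sigma_{>a}=z]\,[\sigma_aB^a+\operatorname{val}(z)\ge\tau]. \tag{C.4}$$

Choose a prime $q$ between $2B$ and $4B$. On $\mathbb F_q$, let $\psi$ equal 1 at zero and $-1/(q-1)$ elsewhere. Then $[\sigma_{>a}=z]$ is exactly the average of $\psi(\omega\cdot(\sigma_{>a}-z))$ over $\omega\in\mathbb F_q^{\ell-1-a}$.

Substitute this in (C.4). The second matrix becomes a sum over $a$ of averages over $\omega$ of matrices

$$\sum_j\varepsilon_{a,\omega}(j,t,\gamma)\big([j\in E]-[j\in D]\big),\qquad|\varepsilon_{a,\omega}|\le2^L.$$

The coefficient depends on $t$ only through $(t_a,\ \omega\cdot t_{>a})$, which takes at most $Bq$ values. It depends on $j$ only through $([j\in J],\ \bar j_a,\ \omega\cdot\bar j_{>a})$, which takes at most $2Bq$ values. Splitting the rows and applying (C.3), each of these matrices is $(B^{O(1)},2^{L+1}N)$-repairable.

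There are at most $L4^Ls$ pairs $(a,\omega)$. Averaging over $\omega$ does not increase the weight, so the total weight is at most $L2^{L+1}N$. □

**Lemma 3.** *Let $I\subseteq\langle B\rangle$ and let $\nu\ge1$ be an integer. The set $I$ can be coloured with $14\nu L^2$ colours so that, whenever $i\ne i'$ have the same colour, at least $\nu$ elements of $I$ lie strictly between them and within distance $|i-i'|/2-2$ of $i$.*

*Proof.* Give private colours to the first $\nu$ and the last $\nu$ elements. For any other $i$, let $d(i)$ be the larger of the distances to its $\nu$-th predecessor and its $\nu$-th successor in $I$. Put $i$ in group $a$ if $2^a\le d(i)<2^{a+1}$. There are at most $L^2$ groups.

Any $2^a$ consecutive integers contain at most $2\nu$ members of group $a$. Otherwise the middle one of $2\nu+1$ members would have $d(i)<2^a$. Colour each group cyclically, in increasing order, with $12\nu$ colours of its own. Two members with the same colour then satisfy $|i-i'|\ge6\cdot2^a\ge2d(i)+4$. □

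### C.4. Proof of Lemma 1

*Base case.* For $\ell=0$ there are two rows. All entries are at least $-1$, and those with $D=E$ are nonnegative. The penalty $[D\ne E]$ gives $w_0=1$ and $p_0=r_0=2$.

*Inductive step.* Write $A=A_{\ell,N}$, $h=s/B$ and $w=w_{\ell-1}$. Call a nonnegative matrix *simple* if it depends on the row only through $t$, or on the column only through one of $u,v$ clamped to the interval from $-s$ to $s$. A simple matrix has nonnegative rank $O(s)$. Setting columns to zero does not increase nonnegative rank.

**Colours and boxes.** Divide $\langle s\rangle$ into the blocks $ih+\langle h\rangle$, for $i\in\langle B\rangle$. For a set $D$, let $D_i=\{j\in\langle h\rangle:ih+j\in D\}$. The *class* of a nonempty block is the least power of two $N'\ge|D_i|$. Thus $N'/2<|D_i|\le N'\le N$.

Apply Lemma 3, with $\nu=2w+4$, to the blocks of each class. Let $\chi_D(i)$ record both the class and the colour of block $i$, and give empty blocks a special value. Fix this colouring once for each set, and use it for rows and columns alike. The number of nonspecial values is at most $\kappa=14\nu L^2(L^3+1)$.

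A row lies in *box* $(i,k)$ if $\theta$ is in block $i$ and $t$ is in block $k$. A column is *near* this box if

$$kh\le v<(k+1)h\qquad\text{and}\qquad|u-(k-i)h|<h.$$

Group the rows by their box $(i,k)$ and by $\chi=\chi_D(i)$. There are at most $B^2(\kappa+1)$ groups. We now work within one group.

**Isolating the near columns.** Let $D^<,D^=,D^>$ be the parts of $D$ below, in and above block $i$, and split $E$ in the same way. Applying (C.2) to the three parts gives $A=A^<+A^=+A^>$, because the differences inside the positive parts never have opposite signs. Direct expansion yields

$$A^<+A^>=G+\big(F_{E^<}(x)-F_{D^<}(x)\big)-\big(|E^<|-|D^<|\big)(1-Y),$$

where

$$G=F_{E^>}(x)\,Y+\big(|E^<|-F_{E^<}(x)\big)(1-Y).$$

The matrix $G$ is nonnegative and depends on the row only through $t$. The other two terms are cheap by Lemma 2. If $D^=$ is empty, then $A^==F_{E^=}(x)Y$ is simple, so $A$ is cheap on this group. Assume from now on that $D^=$ is nonempty.

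A column that is not near $(i,k)$ satisfies one of the following conditions. We assign it to the first that applies.

| Condition | Value of $A^=$ |
|---|---|
| $v\ge(k+1)h$ | $(F_{D^=}(x)-F_{D^=}(\theta))^++(F_{E^=}(x)-F_{D^=}(x))$ |
| $v<kh$ | $(F_{D^=}(\theta)-F_{D^=}(x))^+$ |
| $u\ge(k-i+1)h$ | $F_{D^=}(\theta)(1-Y)$ |
| $u\le(k-i-1)h$ | $(\lvert D^=\rvert-F_{D^=}(\theta))Y+(\lvert E^=\rvert-\lvert D^=\rvert)Y$ |

In each line the first term is simple. Any second term, multiplied by the indicator of its case, is covered by Lemma 2. Therefore

$$A=G+[\gamma\text{ near }(i,k)]\,A^=+C,\qquad\text{with $C$ cheap}. \tag{C.5}$$

**Sharing a factorization between boxes.** Let $N'$ be the class recorded in $\chi$. Let $A'=A_{\ell-1,N'}$, and let $\Pi'$ be its penalty from the induction hypothesis. Put $\rho^*=(D_i,\ t-kh,\ \theta-ih)$.

Suppose that $\gamma$ is near a box $(i',k')$ with $i'-2k'=i-2k$ and $\chi_E(i')=\chi$. Such a box is unique, since $v$ determines $k'$. In this case put

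$$\gamma^*=\big(E_{i'},\ u-(k'-i')h,\ v-k'h\big),\qquad Z(\rho,\gamma)=(A'+\Pi')(\rho^*,\gamma^*).$$

For all other columns put $Z=0$. The map $\gamma\mapsto\gamma^*$ depends on the group only through $(\chi,i-2k)$. All groups with the same value of this pair therefore share one factorization. Stacked over all groups, $Z$ has nonnegative rank at most $3B\kappa\,r_{\ell-1}$.

Set $W=(w+2)N'$. In the coordinates of $A'$,

$$W-A'-\Pi'=\big(N'-F_E(x)Y\big)+F_D(\theta)Y+\big(N'-(F_D(\theta)-F_D(x))^+\big)+\big(wN'-\Pi'\big).$$

The first three terms are simple. The last equals $(wN'-\sum_e\lambda_e)+\sum_e\lambda_e(1-\pi_e)$. Hence, on our group,

$$\operatorname{rk}_+(W-Z)=O(s+p_{\ell-1}). \tag{C.6}$$

**Absorbing the errors.** Since $\Pi'$ depends on a column only through its set, we may define

$$\Pi_1(\rho,\gamma)=\begin{cases}\Pi'(\rho^*,E_i)&\text{if }\chi_E(i)=\chi,\\ W+N'&\text{otherwise.}\end{cases}$$

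This is a penalty of length at most $p_{\ell-1}+1$ and weight at most $(2w+3)N$. Its functions $\pi_e$ depend on $(i,\chi)$ but not on $k$. We claim that

$$R=G+[\gamma\text{ near }(i,k)]\,A^=+\Pi_1-Z$$

has nonnegative rank $O(s+p_{\ell-1})$. Split the columns into four cases.

*Case 1: $\chi_E(i)\ne\chi$.* Here $R=G+([\gamma\text{ near }(i,k)]A^=+N')+(W-Z)$. Moreover,

$$A^=+N'=F_{E^=}(x)Y+\big(N'-F_{D^=}(\theta)Y\big)+\big(F_{D^=}(\theta)-F_{D^=}(x)\big)^+$$

is a sum of simple matrices. The claim follows from (C.6).

*Case 2: $\chi_E(i)=\chi$ and $\gamma$ is near $(i,k)$.* Translating the coordinates in (C.2) gives $Z=A^=+\Pi_1$. So $R=G$.

*Case 3: $\chi_E(i)=\chi$ and $\gamma^*$ is undefined.* Then $R=G+\Pi_1$.

*Case 4: $\chi_E(i)=\chi$ and $\gamma^*$ is defined by a box $(i+2e,k+e)$ with $e\ne0$.* If $e>0$, nearness gives $Y=1$ and $x>(i+e-1)h$. If $e<0$, it gives $Y=0$ and $x<(i+e+2)h$. In both cases, $G$ counts every element of $E$ in the $|e|-2$ blocks next to block $i$ on the side of $i+2e$.

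Blocks $i$ and $i+2e$ have the same colour for $E$. By Lemma 3, at least $\nu$ of those $|e|-2$ blocks have class $N'$. Thus $G\ge\nu N'/2=W$. Now $R=(G-W)+\Pi_1+(W-Z)$, and $G-W$ is simple on these columns. Together with (C.6), this proves the claim.

**Counting.** Let $\Pi_C$ be a penalty that repairs $C$, and put $\Pi=\Pi_1+\Pi_C$. By (C.5),

$$A+\Pi=Z+R+(C+\Pi_C).$$

Stack all groups. Count the functions $\pi_e$ of $\Pi_1$ once for each $(i,\chi)$, and the factors of $Z$ once for each $(\chi,i-2k)$. We obtain

$$\begin{aligned}w_\ell&\le2w_{\ell-1}+2^{O(L)},\\ p_\ell&\le B\kappa\,p_{\ell-1}+\kappa B^{\ell+O(1)},\\ r_\ell&\le3B\kappa\,r_{\ell-1}+O(B^2\kappa\,p_{\ell-1})+\kappa B^{\ell+O(1)}.\end{aligned}$$

The constants here come from Lemma 2 and the explicit decompositions above, so they do not depend on $\ell$. The first line gives $w_\ell\le2^{O(L)}$, and hence $\kappa\le2^{O(L)}$, at every level. The product of the factors $3\kappa$ over all levels is then $2^{O(L^2)}=B^{O(1)}$. Dividing the other two lines by $B^\ell$ and iterating gives first $p_\ell\le B^{\ell+O(1)}$ and then $r_\ell\le B^{\ell+O(1)}$. □

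## Appendix D. Proof of Proposition 5

The lower bound is Proposition 3. By Proposition 1 and Section C.1, it remains to show that $\operatorname{rk}_+K_g=O(T\log T)$.

Give row $(t,\theta)$ the coordinates $(a,b)=(T+\theta-t,\ t)$, and give column $(u,v)$ the coordinates $(a',b')=(T-u,\ v)$. All coordinates lie between $0$ and $T+1$. Put $x=a'-a$ and $y=b'-b$. After positive scaling of rows and columns, (C.1) becomes

$$\mu(x,y)=f(x)[y>0]+f(-x)^+,$$

where $f(x)=x$ in the linear case and $f(x)=\alpha^{-x/2}-\alpha^{x/2}$ in the exponential case. The function $f$ is odd, increasing, and superadditive on $\mathbb R_+$. Its translates span a two-dimensional space $\mathcal F$. We have $0\le\mu(x,y)\le f(|x|)$, with equality on the right when $xy>0$.

For a power of two $h$, set $P=32h$ and

$$\Gamma_h=\lfloor a'/h\rfloor-\lfloor a/h\rfloor-\lfloor b'/h\rfloor+\lfloor b/h\rfloor.$$

If $|\Gamma_h|\le1$, then $|x-y|<3h$. In that case also $|\Gamma_{2h}|\le1$, because $|\Gamma_h-2\Gamma_{2h}|\le2$. For all columns $(a',b')\in\mathbb Z^2$, define

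$$G_h=[\,|\Gamma_h|\le1\,]\;\mu(x-nP,\ y-nP),\qquad n=\lfloor x/P+1/2\rfloor.$$

The matrix $G_h$ is unchanged when a column is translated by $(P,P)$. On the columns of $K_g$, the matrix $G_1$ thus has $O(T)$ distinct columns, and $G_h=\mu$ once $h>T+1$. It suffices to show that $H=G_{2h}-G_h$ has nonnegative rank $O(T)$ on these columns, for each $h\le T+1$.

Partition the columns into aligned $h\times h$ cells. Up to translation by $(2P,2P)$, only $O(T/h)$ cells occur. We show that $H$ has nonnegative rank at most $3h$ on each cell.

Fix a cell and a row. Then $\Gamma_h$ and $\Gamma_{2h}$ are constant on the cell. If $|\Gamma_{2h}|>1$, then $H=0$. Otherwise $|x-y|<6h$ throughout the cell. Put $\varepsilon=[\,|\Gamma_h|\le1\,]$.

*Case 1: the range of $y$ contains no multiple of $P$.* Then $H$ depends only on $x$. The multiple of $2P$ used by $G_{2h}$ is either the multiple used by $G_h$, or is at distance at least $P/2>|x-y|$ from $x$. In the second situation $G_{2h}\ge f(P/2)\ge G_h$. In both situations $H\ge0$.

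Otherwise the range of $y$ contains a multiple $nP$. Put $\xi=x-nP$ and $\eta=y-nP$. Then $|\xi|<7h<P/4$ on the cell.

*Case 2: $n$ is even.* Then $H=(1-\varepsilon)\mu(\xi,\eta)$. If $\varepsilon=0$, the cell does not contain the point $\xi=\eta=0$, where $\Gamma_h=0$. So $\xi$ has constant sign. On each line $y=\text{constant}$, $H$ is therefore a nonnegative member of $\mathcal F$.

*Case 3: $n$ is odd.* Then $G_{2h}=f(P-|\xi|)$, and

$$H=\Big(f(P-|\xi|)-\varepsilon f(-\xi)^+-f(\xi+P/4)\Big)+\Big(f(\xi+P/4)-\varepsilon f(\xi)[\eta>0]\Big).$$

The first term depends only on $x$. It is nonnegative, by monotonicity for $\xi\ge0$ and by superadditivity for $\xi<0$. On each line $y=\text{constant}$, the second term is a nonnegative member of $\mathcal F$.

On the $h$ values of $a'$ in the cell, the nonnegative members of $\mathcal F$ form a cone with at most two generators. These generators do not depend on the row. Every row of $H$ on the cell is thus a nonnegative combination of $3h$ fixed vectors: the $h$ indicators of the values of $a'$, and two generators for each value of $b'$. □
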